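\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\SSS}{\mathrm{SS}}
\newcommand{\Ack}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\supp}{\mathrm{supp}}

\title{Threshold Secret Sharing with Long Shares:\\ Wire Bounds Depend on the Parity of the Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li proved that a depth-$d$ circuit with arbitrary gates needs $\Omega(n\lambda_d(n))$ wires to compute the shares of a perfect $(t,n)$-threshold secret sharing scheme, where $t=cn$ for a constant $c\in(0,1)$ and $\lambda_d$ is an inverse Ackermann-type function. Each wire carries one symbol of the alphabet of the secret. The proof assumes that each share is a single symbol and that the dealer uses exactly $t-1$ random symbols. For every fixed $d\ge2$, we decide whether the bound holds without these two assumptions: it does if and only if $d$ is even and at least $4$.

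At these depths we prove the tight bound $\Omega(n\lambda_d(n))$ for arbitrary share lengths and randomness, with a constant independent of $d$. At the other depths we construct linear schemes with $o(n\lambda_d(n))$ wires. For odd $d\ge5$ they have $O(n\lambda_d(n)^\epsilon)$ wires, for any $\epsilon>0$. The schemes are non-explicit, work over exponentially large fields of characteristic $2$, and use locally testable codes on high-dimensional expanders.
\end{abstract}

\section{Introduction}

The cost of dealing the shares is a basic measure of the efficiency of a secret sharing scheme. In a $(t,n)$-threshold scheme, such as Shamir's \cite{Sha79}, any $t$ of the $n$ participants can recover the secret, and any $t-1$ learn nothing about it.

If a linear gap is allowed between the privacy and reconstruction thresholds, then linear-size circuits of logarithmic depth suffice, as shown by Druk and Ishai \cite{DI14}. Further near-threshold schemes were given by Cramer et al.~\cite{CDD15}, by Applebaum, Nir and Pinkas \cite{ANP23}, and by Brehm, Ishai and Resch \cite{BIR26}.

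Li \cite{Li23} studied exact thresholds in circuits with arbitrary gates and unbounded fan-in. Suppose that each share is one field element and that there are exactly $t-1$ random inputs. Li showed that the circuit must then be a concentrator, and deduced that it has $\Omega(n\lambda_d(n))$ wires at depth $d$ when $t=cn$. Li also showed that a superconcentrator with random weights over a large field computes a threshold scheme. This gives $O(n\lambda_d(n))$ wires for fixed $d\ge3$, and $O(n)$ wires at depth $\alpha(n,t)+O(1)$, where $\alpha$ is a two-parameter inverse Ackermann function.

Li's lower bound follows a line of work on the connectivity of bounded-depth graphs, due to Dolev et al.~\cite{DDPW83}, Pudl\'ak \cite{Pud94}, and Raz and Shpilka \cite{RS03}. G\'al et al.~\cite{GHK13} and Drucker and Li \cite{DL24} applied it to encoders of good codes. Cherukhin \cite{Che08} and Jukna \cite{Juk10} used a combinatorial notion of entropy to prove wire lower bounds for other explicit operators.

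The definition of secret sharing restricts neither the length of the shares nor the amount of randomness. Once both are free, the concentrator condition gives no superlinear bound: adding a private random symbol to every share satisfies it with $n$ wires. We ask whether the lower bound of \cite{Li23} is nevertheless true for all threshold schemes.

\subsection{Our results}

\textbf{Circuit model.} The secret is a uniform symbol of a finite alphabet $\Sigma$, and every wire carries one symbol of $\Sigma$. There may be any number of random inputs, and gates compute arbitrary functions. Each of the $n$ output gates produces a share, which may be arbitrarily long. Let $\SSS_d(t,n)$ be the least number of wires, over all alphabets, in a circuit of depth at most $d$ that computes a perfect $(t,n)$-threshold scheme.

Our first result is a lower bound in this general model.

\begin{theorem}\label{thm:lower}
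Let $0<c\le1/2$ and $1\le t\le(1-c)n$. For every even $d\ge4$, not necessarily constant,
\[
\SSS_d(t,n)\ \ge\ \frac{c}{126}\,n\,\bigl(\lambda_d(n)-\lambda_d(\lceil n/t\rceil)\bigr).
\]
If also $t\ge cn$, then $\SSS_2(t,n)=\Omega_c(n\log\log n)$.
\end{theorem}

The proof follows the entropy of one share as more and more of the other shares are revealed. At each of about $\lambda_d(n)$ scales, either the circuit spends $\Omega(n)$ wires, or it has a bottleneck that makes this entropy drop by a constant. Each drop also costs $\Omega(n)$ wires, because the shares must be long enough to afford it.

Since the constant does not depend on $d$, the depth of Li's linear-size circuits is optimal among all schemes, up to an additive constant.

\begin{corollary}\label{cor:depth}
Fix $c,L>0$. If $t\le(1-c)n$ and $\SSS_d(t,n)\le Ln$, then $d\ge\alpha(n,t)-O_{c,L}(1)$.
\end{corollary}

Our second result shows that the restriction to even $d\ge4$ is necessary.

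\begin{theorem}\label{thm:upper}
Fix $c,\epsilon>0$ and $d\ge2$. Let $n$ be sufficiently large, let $cn\le t\le n$, and let $\F$ be a field of order $2^e$ with $e\ge2n$. There is a perfect $(t,n)$-threshold scheme over $\F$, computed by a depth-$d$ circuit of weighted addition gates, whose number of wires is
\[
O\Bigl(\frac{n\log n}{\log\log n}\Bigr)\ \text{ if } d=2,\qquad
O\Bigl(\frac{n\log\log n}{\log\log\log n}\Bigr)\ \text{ if } d=3,\qquad
O\bigl(n\lambda_{d-1}(n)^\epsilon\bigr)\ \text{ if } d\ge4.
\]
\end{theorem}

The main step is a sparse depth-$1$ circuit that reduces the threshold problem to a smaller one, with no error in the threshold. It masks the shares by a codeword of a locally testable code, so that every coalition at the threshold loses exactly the same number of dimensions. We use the codes of Dinur et al.~\cite{DEL22} (see also Panteleev and Kalachev \cite{PK22}), placed on the complexes of Lubotzky, Samuels and Vishne \cite{LSV05}.

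For fixed odd $d\ge5$ we have $\lambda_{d-1}(n)=\Theta(\lambda_d(n))$. The two theorems therefore answer our question.

\begin{corollary}\label{cor:dichotomy}
Fix $c\in(0,1/2)$ and $d\ge2$, and let $cn\le t\le(1-c)n$. Then $\SSS_d(t,n)=\Theta(n\lambda_d(n))$ if $d$ is even and at least $4$, and $\SSS_d(t,n)=o(n\lambda_d(n))$ otherwise.
\end{corollary}

Table~\ref{tab} collects the bounds. For odd $d$, the lower bound is Theorem~\ref{thm:lower} at depth $d+1$. We do not determine the exact order of $\SSS_d$ for $d=2$ or for odd $d$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Depth & $n\lambda_d(n)$ & Lower bound & Upper bound\\
\hline
$2$ & $n\log n$ & $n\log\log n$ & $n\log n/\log\log n$\\
$3$ & $n\log\log n$ & $n\log^*n$ & $n\log\log n/\log\log\log n$\\
even $d\ge4$ & $n\lambda_d(n)$ & $n\lambda_d(n)$ & $n\lambda_d(n)$ \cite{DDPW83,Li23}\\
odd $d\ge5$ & $n\lambda_d(n)$ & $n\lambda_{d+1}(n)$ & $n\lambda_d(n)^\epsilon$\\
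\hline
\end{tabular}
\caption{Bounds on $\SSS_d(t,n)$ for $cn\le t\le(1-c)n$, up to constant factors.}
\label{tab}
\end{table}

\section{Preliminaries}

\subsection{Entropy and secret sharing}

Entropies are taken in base $|\Sigma|$, and all other logarithms in base $2$. Let $S$ be the secret, so $H(S)=1$, and let $Y_1,\dots,Y_n$ be the shares. Write $Y_A=(Y_i)_{i\in A}$. The scheme is a perfect $(t,n)$-threshold scheme if $H(S\mid Y_A)=1$ for $|A|<t$ and $H(S\mid Y_A)=0$ for $|A|\ge t$.

We use the threshold property only through the following standard inequality, which also underlies lower bounds on share size such as \cite{Csi97}.

\begin{lemma}\label{lem:threshold}
If $|A|\le t-1$, $|B|\ge t$ and $i\notin A\cup B$, then $I(Y_i;Y_B\mid Y_A)\ge1$.
\end{lemma}
\begin{proof}
Choose $A'$ of size $t-1$ with $A\subseteq A'\subseteq A\cup B$. By the chain rule, and since $Y_B$ determines $S$,
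\[
I(Y_i;Y_B\mid Y_A)\ge I(Y_i;Y_B\mid Y_{A'})\ge I(Y_i;S\mid Y_{A'})=1.\qedhere
\]
\end{proof}

\subsection{Circuit model}

A circuit is a directed acyclic graph. Its inputs are independent random variables with values in $\Sigma$, one of which is $S$. It has $n$ output gates $y_1,\dots,y_n$ of out-degree $0$, and $y_i$ computes $Y_i$. Each gate computes an arbitrary function of its predecessors. The value lies in $\Sigma$ unless the gate is an output. The \emph{degree} of a vertex is the sum of its in-degree and out-degree. Thus $H(Y_i)\le\deg(y_i)$.

For the upper bounds, $\Sigma=\F$, the random inputs are uniform, and each gate computes one linear combination of its predecessors. A participant may own several output gates. Merging them gives a circuit as above with no more wires. In such a linear scheme, a coalition recovers the secret if it is a linear combination of the coalition's outputs, and learns nothing otherwise.

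\subsection{Inverse Ackermann-type functions}

Write $f^{(i)}$ for the $i$-fold iterate of $f$, and $f^*(n)=\min\{i\ge0:f^{(i)}(n)\le1\}$. As in \cite{RS03,Li23}, let
\[
\lambda_1(n)=\lfloor\sqrt n\rfloor,\qquad \lambda_2(n)=\lceil\log n\rceil,\qquad \lambda_d(n)=\lambda_{d-2}^*(n).
\]
Then $\lambda_3(n)=\Theta(\log\log n)$, and $\lambda_{2j+1}(n)=\Theta(\lambda_{2j}(n))$ for fixed $j\ge2$ \cite{RS03}. In \cite{Li23}, $\alpha(n,t)$ is the least $d$ with $\lambda_d(t)\le n/t$ if $n\ge128t$, and the least $d$ with $\lambda_d(t)\le4$ otherwise.

Let $\Ack_1(x)=2^x$ and $\Ack_{j+1}(x)=\Ack_j^{(x)}(1)$. By induction on $j$,
\begin{equation}\label{eq:ack}
\Ack_j(x)\ge2^x,\qquad\text{and}\qquad \lambda_{2j}(n)\le x\iff n\le\Ack_j(x).
\end{equation}
Put $F_0(a)=3a$, and $F_j=\Ack_j^{(3)}$ for $j\ge1$. The next estimate is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:ack}
Let $j\ge0$ and $a\ge10$. If $b_0=8a$ and $b_{i+1}=F_j(b_i^2)^{3a}$, then $b_{8a}\le F_{j+1}(a)$.
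\end{proposition}

\subsection{Superconcentrators and concentrators}

An $m$-superconcentrator is a directed acyclic graph with $m$ inputs and $m$ outputs in which any $r$ inputs and any $r$ outputs are joined by $r$ vertex-disjoint paths. Such graphs exist with $O(m)$ edges \cite{Val76}. We also need a depth-$1$ concentrator \cite{Pin73} with generic weights, as used in \cite{CKL13}.

\begin{lemma}\label{lem:condense}
Let $1\le r\le m$, and let $\mathcal R$ be a family of subspaces of $\F^m$ of dimension at most $r$, with $|\F|>r|\mathcal R|$. There is an $m\times2r$ matrix $A$ with $O(\log(2m/r))$ nonzero entries per row such that $u\mapsto u^\top A$ is injective on every member of $\mathcal R$.
\end{lemma}
\begin{proof}
Let each row pick $D$ random columns. Hall's condition fails for some set of at most $r$ rows with probability at most
\[
\sum_{i=1}^r\binom mi\binom{2r}i\Bigl(\frac i{2r}\Bigr)^{Di}\le\sum_{i\ge1}\Bigl(\frac{e^2m}{2r}\,2^{2-D}\Bigr)^i.
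\]
This is less than $1$ for some $D=O(\log(2m/r))$. Fix a good pattern, and place indeterminates on it. Each $R\in\mathcal R$ projects bijectively onto some $\dim R$ coordinates. Matching these rows to distinct columns gives an assignment that is injective on $R$. So injectivity on $R$ follows from the nonvanishing of a nonzero polynomial of degree at most $r$. Apply the Schwartz--Zippel lemma.
\end{proof}

\section{Size lower bounds}

Fix $0<c\le1/2$, $t\le(1-c)n$, and a circuit with $E=Ln$ wires that computes a $(t,n)$-threshold scheme. No share is constant, so $L\ge1$. For $0\le k<n$, define
\[
h(k)=\mathbb E\,H(Y_i\mid Y_A),
\]
where $A$ is a uniform $k$-subset of $[n]$ and $i$ is uniform outside $A$. The function $h$ is nonnegative and nonincreasing, and $h(0)\le L$.

\subsection{Bottlenecks cost entropy}

Let $J$ be a set of inputs, $Z$ a set of non-output vertices, and $D\subseteq[n]$. An input \emph{feeds} a participant $i\notin D$ if it has a path to $y_i$ that contains no vertex of $Z\cup J$. We call $(J,Z,D)$ a \emph{$w$-bottleneck}, where $w\ge1$, if every input feeds at most $w$ participants and every participant is fed by at most $w$ inputs.

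\begin{lemma}\label{lem:drop}
Let $(J,Z,D)$ be a $w$-bottleneck. Suppose that $1\le k\le t-1$, $k<k'<n$, and
\begin{equation}\label{eq:hyp}
|D|+7w^2(|Z|+kL)\le cn,\qquad k'-k\ge16(|Z|+|J|).
\end{equation}
Then $h(k)-h(k')\ge1/16$.
\end{lemma}

The first condition does not involve $J$. So we may remove many more inputs than gates, and Section~\ref{sec:scales} relies on this.

\begin{proof}
Let $W$ be the tuple of values of the vertices in $Z\cup J$, and let $\cX$ be the set of inputs outside $Z\cup J$. Write $X_Q$ for the values of a set $Q$ of inputs. For $i\notin D$, let $\Gamma_i\subseteq\cX$ be the set of inputs that feed $i$. Then $Y_i$ is a function of $W$ and $X_{\Gamma_i}$.

By Markov's inequality, at least half of the $k$-sets $A$ satisfy $H(Y_A)\le2kL$. Fix one, and put $V=(W,Y_A)$. Conditioning on $V$ may correlate the inputs. We first find a small set of inputs that absorbs most of this correlation.

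For $Q\subseteq\cX$, let
\[
f(Q)=H(V\mid X_{\cX\setminus Q})=H(V,X_{\cX\setminus Q})-\sum_{x\in\cX\setminus Q}H(X_x).
\]
The first expression shows that $f$ is nondecreasing, and the second that it is submodular. Since $X_J$ is part of $V$ and is independent of $X_\cX$,
\[
f(\cX)-f(\emptyset)=I(V;X_\cX)=I(V;X_\cX\mid X_J)\le|Z|+2kL.
\]
Start from $Q=\emptyset$, and keep adding an input whenever this raises $f$ by more than $1/(2w)$. At the end $|Q|\le2w(|Z|+2kL)$. By submodularity,
\begin{equation}\label{eq:greedy}
f(Q\cup\Gamma)-f(Q)\le1/2\qquad\text{for all }\Gamma\subseteq\cX\text{ with }|\Gamma|\le w.
\end{equation}

Call $i$ \emph{good} if $i\notin D\cup A$ and $\Gamma_i\cap Q=\emptyset$. For a good $i$, let $B$ be the set of good $j\ne i$ with $\Gamma_j\cap\Gamma_i=\emptyset$. At most $|D|+k+w|Q|$ participants are not good, and at most $w^2+1$ good ones lie outside $B$. By \eqref{eq:hyp}, these two numbers add up to at most $cn$. Hence at least $n/2$ participants are good, and $|B|\ge t$.

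Let $X'=X_{\cX\setminus(Q\cup\Gamma_i)}$. Given $V$, the share $Y_i$ is a function of $X_{\Gamma_i}$, and $Y_B$ is a function of $X'$. As $X_{\Gamma_i}$ and $X'$ are independent, \eqref{eq:greedy} gives
\[
I(Y_i;Y_B\mid V)\le I(X_{\Gamma_i};X',V)=I(X_{\Gamma_i};V\mid X')=f(Q\cup\Gamma_i)-f(Q)\le1/2.
\]
Together with Lemma~\ref{lem:threshold}, this yields
\[
1\le I(Y_i;Y_B\mid Y_A)\le I(Y_i;W\mid Y_A)+I(Y_i;Y_B\mid V)\le I(Y_i;W\mid Y_A)+1/2.
\]

Define $h_W$ like $h$, with additional conditioning on $W$. It is also nonincreasing, and $h_W\le h$. We have shown that $I(Y_i;W\mid Y_A)\ge1/2$ for at least a quarter of the pairs $(A,i)$. So $h(k)-h_W(k)\ge1/8$.

Suppose that $h(k)-h(k')<1/16$. Then $h(\ell)-h_W(\ell)\ge h(k')-h_W(k)>1/16$ for all $k\le\ell\le k'$. By the chain rule along a random ordering of the participants,
\[
|Z|+|J|\ge I(W;Y_{[n]})=\sum_{\ell=0}^{n-1}\bigl(h(\ell)-h_W(\ell)\bigr)>\frac{k'-k}{16}.
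\]
This contradicts \eqref{eq:hyp}.
\end{proof}

\subsection{Finding bottlenecks}

The next lemma is a variant of the graph lemmas in \cite{DDPW83,Pud94,RS03}, and uses their idea of choosing a sparsely populated range of degrees. We need bounds that are uniform in the depth, so we give the proof.

For vertex sets $U$ and $Z$, call a directed path \emph{$(U,Z)$-free} if it contains no vertex of $Z$ and neither of its endpoints is in $U$. Paths of length $0$ are allowed.

\begin{lemma}\label{lem:graph}
Let $j\ge0$ and $a\ge10$ be integers. In every directed acyclic graph with $E$ edges there are vertex sets $U,Z$ and an integer $w\in[a,F_j(a)]$ such that
\begin{itemize}
\item $|U|\le E/a$ and $|Z|\le E/w^a$;
\item every vertex is an endpoint of at most $w$ $(U,Z)$-free paths of length at most $2j+1$.
\end{itemize}
\end{lemma}
\begin{proof}
For $j=0$, let $U$ be the set of vertices of degree more than $2a$, and take $Z=\emptyset$ and $w=3a$.

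Assume the lemma for $j$, and let $b_0,\dots,b_{8a}$ be as in Proposition~\ref{prop:ack}. For one of the $8a$ intervals $(b,b']=(b_i,b_{i+1}]$, the vertices with degree in the interval have total degree at most $E/(4a)$. Apply the lemma for $j$ with parameter $b^2$, obtaining $U',Z',w'$. Put $w=w'^2$, so that $a\le w\le b'\le F_{j+1}(a)$.

Let $U$ consist of the vertices of degree more than $4a$, the neighbors of vertices with degree in $(b,b']$, and the neighbors of those vertices of $U'$ that have degree at most $b$. Let $Z$ consist of $Z'$ and the vertices of degree more than $b'$. Then
\[
|U|\le\frac E{2a}+\frac E{4a}+\frac Eb\le\frac Ea,\qquad
|Z|\le\frac E{w'^{\,b^2}}+\frac{2E}{w'^{\,3a}}\le\frac E{w^a}.
\]
Consider a $(U,Z)$-free path of length between $2$ and $2j+3$. Its endpoints have degree at most $4a$. Its second and second-to-last vertices have degree at most $b$ and lie outside $U'$. Removing both end edges therefore leaves a $(U',Z')$-free path of length at most $2j+1$. Counting also the paths of length $0$ and $1$, a vertex is an endpoint of at most $1+4a+4a\cdot w'\cdot b\le b^2w'\le w$ paths.
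\end{proof}

\subsection{Counting the scales}\label{sec:scales}

\begin{lemma}\label{lem:scale}
Suppose that the circuit has depth at most $2j+2$. Let $a\ge\max(40L/c,\,n/t)$ be an integer such that $a'=F_j(a^2)^4\le n$. Then at least one of the following holds:
\begin{enumerate}
\item the vertices with degree in $(a,a']$ have total degree more than $cn/4$;
\item $h(\lfloor n/a'\rfloor)-h(\lfloor n/a\rfloor)\ge1/16$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that the first statement fails. Apply Lemma~\ref{lem:graph} with parameter $a^2$, obtaining $U,Z',w_0$ with $a^2\le w_0$ and $w_0^4\le a'$. Let $J$ be the set of inputs in $U$. Let $Z$ be the set of non-output vertices that lie in $Z'$ or have degree more than $a'$. Put $i$ in $D$ if $y_i$ has degree more than $a$, or has a predecessor with degree in $(a,a']$, or has a predecessor in $U$ of degree at most $a$. Then
\[
|J|\le E/a^2,\qquad |Z|\le3E/w_0^4,\qquad |D|\le cn/4+2E/a.
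\]

Take a path along which an input feeds some $i\notin D$. Its second-to-last vertex has degree at most $a$ and is not in $U$. Removing the last edge leaves a $(U,Z')$-free path of length at most $2j+1$. Hence $(J,Z,D)$ is a $w$-bottleneck with $w=aw_0$, and $w^2\le w_0^3$.

Let $k=\lfloor n/a'\rfloor$ and $k'=\lfloor n/a\rfloor$. Then $1\le k<t$ and $kL\le E/w_0^4$, so
\[
|D|+7w^2(|Z|+kL)\le cn/4+2E/a+28E/w_0\le cn/4+30E/a\le cn.
\]
Since $a\ge80L$, we also have $k'-k\ge n/(2a)\ge32E/a^2\ge16(|Z|+|J|)$. Lemma~\ref{lem:drop} now gives the second statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d=2j+2$, $a_0=\lceil\max(40L/c,\,n/t)\rceil$ and $a_{i+1}=F_j(a_i^2)^4$. Apply Lemma~\ref{lem:scale} to every $a_i$ with $a_{i+1}\le n$. The degrees sum to $2Ln$, so the first case occurs at most $8L/c$ times. Since $h$ is nonincreasing with values in $[0,L]$, the second occurs at most $16L\le8L/c$ times. Thus $n<a_r$ for some $r\le17L/c$.

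If $j\ge1$, then $a_{i+1}\le\Ack_j^{(5)}(a_i)$, because $x^2\le x^4\le2^x\le\Ack_j(x)$ for $x\ge16$. By \eqref{eq:ack}, $a_0\le\Ack_j^{(\lambda_d(a_0))}(1)$. Hence $n\le\Ack_{j+1}(5r+\lambda_d(a_0))$, and
\[
\lambda_d(n)\le5r+\lambda_d(a_0)\le85L/c+41L/c+\lambda_d(\lceil n/t\rceil).
\]
This is the first claim.

If $j=0$, then $a_{i+1}\le a_i^{10}$, so $\log\log n\le4r+\log\log a_0$. When $t\ge cn$ we have $a_0\le41L/c$, and therefore $L=\Omega_c(\log\log n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
We may assume that $c\le1/2$, and that $d$ is even and at least $4$. By Theorem~\ref{thm:lower} and \eqref{eq:ack}, $\lambda_d(n)\le\log(n/t)+O_{c,L}(1)$. If $n/t$ exceeds a suitable constant, then $\lambda_d(t)\le n/t$, so $\alpha(n,t)\le d$. Otherwise $\lambda_d(n)=O_{c,L}(1)$. For even $d$ we have $\lambda_{d+2}(n)\le1+\lceil\log\lambda_d(n)\rceil$. Hence $\lambda_{d'}(t)\le4$ for some $d'=d+O_{c,L}(1)$, and $\alpha(n,t)\le d'$.
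\end{proof}

\section{Size upper bounds}

Throughout this section, $\F$ is a finite field of characteristic $2$. The construction rests on the following lemma, which we prove in Sections~\ref{sec:complex}--\ref{sec:gadget}.

\begin{lemma}\label{lem:gadget}
For every $\rho\in(0,1/18)$ there is a constant $K$ with the following property. For all $m\ge K$ and $|\F|\ge K$ there are
\begin{itemize}
\item a matrix $B$ with $m$ rows, at most $\rho m$ columns, and $O(\log^2(1/\rho))$ nonzero entries per row;
\item a linear code $C\subseteq\F^N$, for some $N$, with $m/K\le\dim C\le\rho m$;
\item for each $i\in[m]$, a set $\cS_i\subseteq[N]$ of size at most $K$, and a set $\cH_i$ of at most $K$ parity checks of $C$, each of weight at most $K$.
\end{itemize}
For every nonzero $u\in\F^m$ with $u^\top B=0$, the set $\cS=\bigcup_{i\in\supp(u)}\cS_i$ satisfies:
\begin{enumerate}
\item[(a)] no nonzero codeword of $C$ vanishes on $\cS$;
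\item[(b)] every $x\in\F^N$ that satisfies $\cH_i$ for all $i\in\supp(u)$ agrees on $\cS$ with a codeword of $C$.
\end{enumerate}
\end{lemma}

Local testability alone would give agreement outside a small exceptional set. An exact threshold requires agreement on all of $\cS$, and this is why we need high-dimensional expansion.

\subsection{The complex}\label{sec:complex}

The \emph{flag complex} of $\F_q^k$ has the proper nonzero subspaces as vertices and the chains as faces. Let $\phi$ be the number of its maximal faces, the complete flags. We use three known facts.

\begin{enumerate}
\item[(F1)] \cite[Theorem 1.1]{LSV05} Let $k\ge3$ and let $q$ be a prime power. For all large $e$, the group $G=\mathrm{PGL}_k(\F_{q^e})$ has a connected Cayley graph whose clique complex is covered by the affine building of $\mathrm{PGL}_k(\F_q((y)))$. In particular, the link of every vertex is the flag complex of $\F_q^k$. The maximal faces have $k$ vertices and are called \emph{chambers}.
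\item[(F2)] The operator $T_j$ that averages over the $j$-dimensional subspaces of a $(j+1)$-dimensional subspace of $\F_q^k$ has norm at most $q^{-1/2}$ on functions of mean zero. Indeed, by the spectrum of the Grassmann graph \cite[Theorem 9.3.3]{BCN89}, the square of this norm is $q[j][k-j-1]/([j+1][k-j])$, where $[i]=(q^i-1)/(q-1)$.
\item[(F3)] \cite{Opp18} In a pure complex, consider the walk that moves from a vertex to a random other vertex of a random maximal face through it. Suppose that the complex is connected and has dimension at least $2$. If the walk on every vertex link has second eigenvalue at most $\sigma<1$, then the walk on the complex has second eigenvalue at most $\sigma/(1-\sigma)$.
\end{enumerate}

Let $P$ be the operator of this walk on the complex in (F1), with $G$ acting by left multiplication. For each chamber through the identity, list its other $k-1$ vertices. Repeating the list any number of times gives $s_1,\dots,s_\Delta\in G$ with
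\[
Pf(g)=\frac1\Delta\sum_{\beta=1}^\Delta f(gs_\beta).
\]
Every vertex lies in $\phi$ chambers, so $P$ is symmetric. Hence the list, as a multiset, is closed under inversion. The operator $P'f(g)=\frac1\Delta\sum_\alpha f(s_\alpha g)$ is conjugate to $P$ by $g\mapsto g^{-1}$.

\begin{lemma}\label{lem:complex}
The second eigenvalue of $P$ is at most $1/(\sqrt q-1)$. If $g\in U\subseteq G$, then the fraction of chambers through $g$ that lie inside $U$ is at most $(P1_U(g))^{k-1}+k/\sqrt q$.
\end{lemma}
\begin{proof}
A uniform complete flag $V_1\subset\dots\subset V_{k-1}$ is a Markov chain, whose transition operators are the $T_j$ and their adjoints. By (F2), the walk on the flag complex has norm at most $q^{-1/2}$ on functions that have mean zero in each dimension. On functions that depend only on the dimension, its eigenvalues are $1$ and $-1/(k-2)$. So the first claim follows from (F3).

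For the second claim, let $p_j$ be the fraction of $j$-dimensional subspaces in the link of $g$ that belong to $U$. Write the probability that all $V_j$ lie in $U$ as a matrix product, alternating coordinate projections with the $T_j$. Replacing one $T_j$ by the operator that takes the mean changes the result by at most $q^{-1/2}$. So the probability is at most $\prod_jp_j+k/\sqrt q$. Finally, $P1_U(g)$ is the arithmetic mean of the $p_j$.
\end{proof}

\begin{lemma}\label{lem:support}
Let $P$ be a symmetric stochastic operator on $\mathbb R^G$ with second eigenvalue at most $\nu$, where $\nu\ge0$. If $f\ge0$ is nonzero and $Pf\ge\theta f$ pointwise, then $|\supp(f)|\ge(\theta-\nu)|G|$.
\end{lemma}
\begin{proof}
We have $\theta\|f\|_2^2\le\langle f,Pf\rangle\le\|f\|_1^2/|G|+\nu\|f\|_2^2$, and $\|f\|_1^2\le|\supp(f)|\,\|f\|_2^2$.
\end{proof}

\subsection{The code}

We use the following base codes \cite[Section 5]{DEL22}.

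\begin{enumerate}
\item[(F4)] There are constants $\delta,\kappa\in(0,1)$ and $d_0$ such that, for every large multiple $\Delta$ of $d_0$, some linear code $C_0\subseteq\F_2^\Delta$ has rate at least $7/8$, relative distance at least $\delta$, and the following property. Let $M_1$ and $M_2$ be $\Delta\times\Delta$ matrices that differ in $r$ entries, where the rows of $M_1$ and the columns of $M_2$ lie in $C_0$. Then there is $M\in C_0\otimes C_0$ such that the number of rows where $M\ne M_1$, plus the number of columns where $M\ne M_2$, is at most $r/(\kappa\Delta)$.
\end{enumerate}

Put $\nu=\min(\delta,\kappa)/4$. Take $q$ large enough that $P$ has second eigenvalue at most $\nu$, and repeat the list $s_1,\dots,s_\Delta$ until (F4) applies.

The code below is the left-right Cayley code of \cite{DEL22}, in a four-partite form. Our generators have multiplicities, so we verify the properties that we need directly. The argument is the local correction method of \cite{DEL22}.

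The \emph{nodes} are the pairs $(g,ij)$ with $g\in G$ and $i,j\in\{0,1\}$. We say that $(g,ij)$ lies \emph{over} $g$. The \emph{squares} are the triples $(\alpha,g,\beta)\in[\Delta]\times G\times[\Delta]$, with corners
\[
(g,00),\qquad(s_\alpha g,10),\qquad(gs_\beta,01),\qquad(s_\alpha gs_\beta,11).
\]
Each node $v$ is a corner of exactly one square for each $(\alpha,\beta)$. So a word $x$ on the squares has a $\Delta\times\Delta$ local view $x_v$. For each $\alpha$, an edge joins $(g,0j)$ to $(s_\alpha g,1j)$, and these two views share row $\alpha$. For each $\beta$, an edge joins $(g,i0)$ to $(gs_\beta,i1)$, and these two views share column $\beta$.

Let $C$ be the binary code of all words whose local views lie in $C_0\otimes C_0$. Its length is $N=|G|\Delta^2$. Each of the $4|G|\Delta$ edges imposes at most $\Delta/8$ constraints, so $\dim C\ge N/2$.

Let $\cS(g)$ be the set of squares with a corner over $g$. Let $\cH(g)$ be a set of parity checks expressing that the four views over $g$ lie in $C_0\otimes C_0$. A nonzero element of $C_0\otimes C_0$ has at least $\delta\Delta$ nonzero columns. This gives the following property.
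\begin{itemize}
\item[($*$)] If $x$ satisfies $\cH(g)$ and is nonzero on $\cS(g)$, then it is nonzero on $\cS(gs_\beta)$ for at least $\delta\Delta$ values of $\beta$.
\end{itemize}

\begin{lemma}\label{lem:ltc}
Let $\gamma=\nu/(20\Delta)$. If a binary word $x$ satisfies $\cH(g)$ for all but $\gamma|G|$ elements $g$, then some codeword agrees with $x$ on $\cS(g)$ for all but $\nu|G|$ elements $g$.
\end{lemma}
\begin{proof}
Put $X_v=x_v$ if $x_v\in C_0\otimes C_0$, and $X_v=0$ otherwise. Call an edge \emph{disputed} if the matrices at its ends differ on the row or column that they share. At most $8\gamma\Delta|G|$ edges are disputed. As long as possible, replace one $X_v$ by another element of $C_0\otimes C_0$ so as to reduce their number. This stops after at most $8\gamma\Delta|G|$ steps.

Let $f(v)$ be the final number of disputed edges at $v$. Let $v_\alpha$ be the neighbor of $v$ along row $\alpha$, and let $v^\beta$ be its neighbor along column $\beta$. Let $M_1$ take its row $\alpha$ from $X_{v_\alpha}$, and let $M_2$ take its column $\beta$ from $X_{v^\beta}$.

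If $M_1$ and $M_2$ differ at $(\alpha,\beta)$, then $X_{v_\alpha}$ or $X_{v^\beta}$ disagrees on that square with the matrix at the corner opposite to $v$. So the column edge $\beta$ at $v_\alpha$ or the row edge $\alpha$ at $v^\beta$ is disputed. Since no replacement of $X_v$ helps, (F4) gives
\[
\kappa\Delta f(v)\le\sum_\alpha f(v_\alpha)+\sum_\beta f(v^\beta).
\]
Let $\bar f(g)$ be the sum of $f$ over the four nodes over $g$. Summing the inequality over these nodes gives $\frac12(P+P')\bar f\ge\frac\kappa2\bar f$. The support of $\bar f$ has size at most $16\gamma\Delta|G|<(\kappa/2-\nu)|G|$. So $\bar f=0$ by Lemma~\ref{lem:support}.

The matrices $X_v$ are therefore the views of a codeword. At most $4\gamma|G|+8\gamma\Delta|G|\le\nu|G|$ of them differ from $x_v$.
\end{proof}

\subsection{The sparse matrix}\label{sec:gadget}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
\textbf{Parameters.} Put $\eta=\delta/4$. Let $k\ge3$ be the least integer with $(1-\eta)^{k-1}\le\rho/(16k)$, so that $k=O(\log(1/\rho))$. Put $\omega=\rho/(8k)$, and take $q$ large enough that also $k/\sqrt q\le\omega/2$. The numbers $k,q,\phi,\Delta$ depend only on $\rho$.

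Choose the largest group $G$ in (F1) with $|G|(\Delta^2+\phi)\le\rho m$. Consecutive groups have orders within a bounded factor of each other, so $m=O_\rho(|G|)$. Let $C$ be the code above, with scalars extended to $\F$. Then $m/K\le\dim C\le\rho m$ for a suitable $K$.

\medskip\noindent\textbf{Construction.} There are $|G|\phi/k\le m$ chambers. Assign a chamber $\sigma_i$ to each $i\in[m]$, so that every chamber is used between $\mu$ and $2\mu$ times for some integer $\mu\ge1$. For $g\in G$, the set $I_g=\{i:g\in\sigma_i\}$ has size between $\mu\phi$ and $2\mu\phi$, which is $O_\rho(1)$.

Put $r=\lceil2\omega\mu\phi\rceil$. Since $\phi\ge q\ge1/\omega$, we have $r\le4\omega\mu\phi$. Apply Lemma~\ref{lem:condense} to the $r$-dimensional coordinate subspaces of $\F^{I_g}$. This gives an $I_g\times2r$ matrix $B_g$ in which any $r$ rows are independent, with $O(\log(1/\omega))$ nonzero entries per row. Extend each $B_g$ by zero rows, and let $B$ consist of all of them side by side. It has $2r|G|\le8\omega km=\rho m$ columns, and $O(k\log(1/\omega))=O(\log^2(1/\rho))$ nonzero entries per row.

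Let $\cS_i=\bigcup_{g\in\sigma_i}\cS(g)$. Let $\cH_i$ be the union of the sets $\cH(g)$ over all $g$ within distance $r_0$ of $\sigma_i$ in the Cayley graph, where $r_0$ is the least integer with $2(3/4)^{r_0}\le\gamma$. All these sets have size $O_\rho(1)$.

\medskip\noindent\textbf{Verification.} Let $u\ne0$ satisfy $u^\top B=0$, and let $U=\bigcup_{i\in\supp(u)}\sigma_i$. For $g\in U$, the restriction of $u$ to $I_g$ is a nontrivial dependency among the rows of $B_g$. It therefore has more than $2\omega\mu\phi$ nonzero entries, so more than $\omega\phi$ chambers through $g$ lie inside $U$. By Lemma~\ref{lem:complex} and the choice of $k$ and $q$,
\begin{equation}\label{eq:thick}
P1_U(g)\ge1-\eta\qquad\text{for every }g\in U.
\end{equation}
Lemma~\ref{lem:support} now gives $|U|\ge(1-\delta/2)|G|$. The code and its checks are defined over $\F_2$, so it suffices to prove (a) and (b) for binary words.

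For (a), let $x$ be a nonzero codeword, and let $Q$ be the set of $g$ such that $x$ is nonzero on $\cS(g)$. By ($*$) and Lemma~\ref{lem:support}, $|Q|\ge(3\delta/4)|G|$. Hence $Q$ meets $U$.

For (b), let $U'$ be the set of elements at distance more than $r_0$ from $U$. The lazy operator $\tilde P=(\mathrm{Id}+P)/2$ has norm at most $3/4$ on functions of mean zero. So
\[
0=\langle1_{U'},\tilde P^{r_0}1_U\rangle\ge|U'|/2-(3/4)^{r_0}|G|,
\]
and $|U'|\le\gamma|G|$. The word $x$ satisfies $\cH(g)$ for all $g\notin U'$. Let $x^*$ be the codeword given by Lemma~\ref{lem:ltc}, and let $Q$ be the set of $g\in U$ such that $x-x^*$ is nonzero on $\cS(g)$. Then $|Q|\le\nu|G|$.

On the other hand, $x-x^*$ satisfies $\cH(g)$ for all $g\in U$. By ($*$) and \eqref{eq:thick}, $P1_Q\ge(\delta-\eta)1_Q$. If $Q$ were nonempty, Lemma~\ref{lem:support} would give $|Q|\ge(\delta/2)|G|>\nu|G|$. Hence $Q$ is empty, and $x$ agrees with $x^*$ on $\cS$.
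\end{proof}

\subsection{Shrinking the threshold problem}

From now on $n$ is sufficiently large and $|\F|\ge4^n$. A coalition $T\subseteq[n]$ is \emph{critical} if $|T|\in\{t-1,t\}$.

\begin{definition}
Consider a depth-$1$ linear circuit with \emph{message inputs} $\xi\in\F^m$ and some random inputs, whose outputs are divided among the $n$ participants. For a coalition $T$, let $R_T$ be the space of $u\in\F^m$ such that $u^\top\xi$ is a linear combination of the outputs of $T$. The circuit is an \emph{$(m,\tau)$-encoder} if
\[
\dim R_T=\tau+|T|-t\qquad\text{for every critical }T.
\]
A \emph{message wire} is a wire leaving a message input.
\end{definition}

Giving $\xi_i$ to participant $i$ is an $(n,t)$-encoder with $n$ wires.

\begin{lemma}\label{lem:step}
Let $\rho$ and $K$ be as in Lemma~\ref{lem:gadget}. Suppose that there is an $(m,\tau)$-encoder with $K\le m\le n$ that has $E$ wires, of which $E_0$ are message wires. Then there is an $(m',\tau')$-encoder with $m'\le9\rho m$ that has $2E+O_\rho(E_0)$ wires, of which $O(\log^2(1/\rho))\,E_0$ are message wires.
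\end{lemma}
\begin{proof}
Take $B,C,\cS_i,\cH_i$ from Lemma~\ref{lem:gadget}. For critical $T$, let $N_T=\{u\in R_T:u^\top B=0\}$. Then $\dim N_T\ge\tau-1-\rho m$.

Let $p=\max(0,\lfloor(\tau-1-\rho m)/\dim C\rfloor)$, so that $p\le K$. Replace $C$ by the direct sum of $p$ copies of itself, and replace each $\cS_i$ and $\cH_i$ by the union of its copies. Properties (a) and (b) still hold. Write $\ell$ for the dimension of the new code $C$. Then
\[
\ell\le\dim N_T\quad\text{for every critical }T,\qquad\text{and}\qquad\tau-\ell\le3\rho m.
\]

\medskip\noindent\textbf{Choice of the matrices.} Let $M$ be a matrix with $m$ rows, whose $i$th row is a uniformly random vector supported on $\cS_i$. Put
\[
N_T^0=\{u\in N_T:u^\top Mx=0\text{ for all }x\in C\}.
\]
For nonzero $u\in N_T$, the vector $u^\top M$ is uniform among the vectors supported on $\cS$. By (a), it induces a uniformly random linear form on $C$. So $u\in N_T^0$ with probability $|\F|^{-\ell}$.

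Let $j=\dim N_T-\ell\ge0$. We always have $\dim N_T^0\ge j$, and the expected number of nonzero vectors in $N_T^0$ is less than $|\F|^j$. By Markov's inequality, $\dim N_T^0>j$ with probability at most $2/|\F|$. By a union bound, we can fix $M$ such that
\begin{equation}\label{eq:exact}
\dim N_T^0=\dim N_T-\ell\le3\rho m\qquad\text{for every critical }T.
\end{equation}
Lemma~\ref{lem:condense} gives an $m\times2\lceil3\rho m\rceil$ matrix $A$, with $O(\log(1/\rho))$ nonzero entries per row, such that $u\mapsto u^\top A$ is injective on every $N_T^0$.

\medskip\noindent\textbf{Construction.} The new message is $(z,\zeta)$, where $z$ is indexed by the columns of $B$ and $\zeta$ by the columns of $A$. Its length is at most $7\rho m+2\le9\rho m$. Introduce new random inputs $x$ and $z'$. The vector $x$ is uniform in the whole ambient space of $C$, so it is not required to be a codeword.

Run two copies of the given encoder, with independent random inputs, on the messages
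\[
Bz\qquad\text{and}\qquad Mx+Bz'+A\zeta.
\]
Substituting these expressions into the output gates keeps the depth equal to $1$. In addition, whenever $\xi_i$ was wired to an output of a participant, give that participant the values on $x$ of all checks in $\cH_i$. Each old message wire gives rise to $O(\log^2(1/\rho))$ message wires and $O_\rho(1)$ other wires. This proves the size bounds.

\medskip\noindent\textbf{Verification.} Fix a critical $T$, and let $\cH_T$ be the span of the checks given to $T$. The linear combinations of its outputs that do not involve the random inputs of the two copies are exactly
\[
u_1^\top Bz+u_2^\top(Mx+Bz'+A\zeta)+\chi^\top x,\qquad u_1,u_2\in R_T,\quad\chi\in\cH_T.
\]
The input $z'$ disappears if and only if $u_2\in N_T$. The input $x$ can be cancelled if and only if $M^\top u_2\in\cH_T$.

We claim that these two conditions hold together exactly when $u_2\in N_T^0$. They imply $u_2\in N_T^0$, because every check vanishes on $C$. Conversely, let $u_2\in N_T^0$ be nonzero. For each $i\in\supp(u_2)$, the input $\xi_i$ was wired to an output of $T$, so $\cH_i\subseteq\cH_T$. By (b), any $x$ annihilated by $\cH_T$ agrees with a codeword on the support of $u_2^\top M$. Hence $u_2^\top Mx=0$ for all such $x$, which means that $M^\top u_2\in\cH_T$.

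The new space of computable forms is therefore $B^\top R_T\oplus A^\top N_T^0$. By \eqref{eq:exact}, its dimension is
\[
(\dim R_T-\dim N_T)+(\dim N_T-\ell)=\dim R_T-\ell.
\]
So the new circuit is an encoder with $\tau'=\tau-\ell$.
\end{proof}

Iterating the lemma gives a sparse threshold scheme that needs only a short public string.

\begin{lemma}\label{lem:public}
Fix $\epsilon>0$, and let $1\le R\le n$. There is a depth-$1$ linear circuit with $O_\epsilon(nR^\epsilon)$ wires, whose inputs are the secret and random elements and whose outputs are divided among the participants. There is also a vector $v$ of $O_\epsilon(n/R)$ linear forms, each in at most three of the inputs, such that:
\begin{itemize}
\item the outputs of any $t$ participants, together with $v$, determine the secret;
\item the outputs of any $t-1$ participants, together with $v$, are independent of the secret.
\end{itemize}
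\end{lemma}
\begin{proof}
Let $b=O(\log^2(1/\rho))$ bound the factor by which Lemma~\ref{lem:step} multiplies the number of message wires, with $b\ge4$. Choose $\rho$ so small that $b\le(9\rho)^{-\epsilon}$. Start from the $(n,t)$-encoder, and apply the lemma until $m\le\max(n/R,K)$. This takes $i\le1+\log R/\log(1/(9\rho))$ steps. By induction, the resulting $(m,\tau)$-encoder has $O_\rho(b^in)=O_\epsilon(nR^\epsilon)$ wires.

We next choose a linear map $\Lambda:\F^\tau\to\F^m$ by the method of \cite{Li23}. Take an $m$-superconcentrator with $O(m)$ edges, keep $\tau$ of its inputs, and give the edges random weights. Call the inputs $\mathbf r=(s,r_2,\dots,r_\tau)$, where $s$ is the secret. We want two properties:
\begin{itemize}
\item for $|T|=t$, the forms $u^\top\Lambda\mathbf r$ with $u\in R_T$ include all forms in $\mathbf r$;
\item for $|T|=t-1$, these forms restrict bijectively to the forms in $r_2,\dots,r_\tau$, and hence do not include $s$.
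\end{itemize}
Each property is the nonvanishing of a determinant, of degree $O(m^2)$ in the weights. This determinant is a nonzero polynomial. To see this, choose $\dim R_T$ coordinates onto which $R_T$ projects bijectively, join them to the relevant inputs by disjoint paths, and put weight $1$ on these paths and $0$ elsewhere. By the Schwartz--Zippel lemma, one choice of weights works for all critical $T$. Rewrite the resulting circuit with $O(m)$ gates of fan-in at most $2$.

We do not evaluate this circuit. Instead, we replace the value of each gate $g$ by a fresh random input $x_g$. Let $v_g$ be $x_g$ minus the linear combination that $g$ should have computed from its predecessors. Use the inputs $x_g$ at the $m$ output gates as the message $\xi$ of the encoder.

For fixed $\mathbf r$, the map from $(x_g)$ to $v=(v_g)$ is a bijection. So $v$ is uniform and independent of $\mathbf r$. Moreover, $\xi-\Lambda\mathbf r$ is a linear function of $v$. Given $v$, the forms in $\mathbf r$ that $T$ can compute are thus exactly $u^\top\Lambda\mathbf r$ with $u\in R_T$. The two properties of $\Lambda$ finish the proof.
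\end{proof}

\subsection{Distributing the public string}

It remains to spread $v$ among the participants by an erasure code, as is done with the ciphertext in \cite{Kra93}. Since $v$ is short, this is cheap. We use the weight-by-weight approach of G\'al et al.~\cite{GHK13}.

Say that a binary linear map \emph{detects} a vector if its image has relative weight at least $1/8$.

\begin{lemma}\label{lem:detect}
Divide the coordinates into blocks of lengths $m_a$, and let $w_a\ge1$ be integers. Let $\mathcal V$ be a nonempty set of binary vectors, each having at least $w_a$ ones in block $a$ for some $a$. Then all of $\mathcal V$ is detected by a depth-$1$ XOR circuit with $\ell=O(\log(2|\mathcal V|))$ outputs and $O(\ell\sum_am_a/w_a)$ wires.
\end{lemma}
\begin{proof}
Wire each output to each coordinate of block $a$ independently with probability $1/(2w_a)$. On a fixed vector of $\mathcal V$, each output equals $1$ with probability at least $(1-e^{-1})/2>0.3$. Apply the Chernoff bound and a union bound over $\mathcal V$, and use Markov's inequality for the number of wires.
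\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:public} with parameters specified below, and let $m=O(n/R)$ be the length of $v$. We will construct $J$ XOR circuits on $m$ inputs, of depth at most $d-1$. They will have $O(n)$ outputs each and $O(n)$ wires in total, and every nonzero binary vector will be detected by at least one of them.

Given such circuits, let each participant receive $O_c(1)$ randomly chosen outputs of each circuit. By a union bound over $2^{O(n)}$ pairs of sets, we can arrange that any $t\ge cn$ participants together receive more than $7/8$ of the outputs of each circuit. Then no nonzero binary vector is zero on everything that they receive. The same holds over $\F$, by expanding in a basis over $\F_2$. So any $t$ participants can recover $v$, while smaller coalitions receive only functions of $v$.

Replace each wire leaving a coordinate of $v$ by at most three wires from the inputs. Together with Lemma~\ref{lem:public}, this gives a perfect threshold scheme of depth at most $d$ with
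\[
O(nR^\epsilon+nJ)
\]
wires. We now construct the $J$ circuits.

\medskip\noindent\textbf{Depth 2.} Let $D=\lceil\log n\rceil$ and $R=D^3$, and use $1/6$ in place of $\epsilon$. Cover the weights $1,\dots,m$ by $J=O(\log n/\log\log n)$ intervals $[w,wD]$. Each interval contains the weights of at most $(m+1)^{wD}$ vectors. Lemma~\ref{lem:detect}, with one block, detects these vectors using $O(wD^2)=O(n)$ outputs and $O(mD^2)$ wires. The total number of wires is $O(mD^3)=O(n)$, and $R^{1/6}=O(\log n/\log\log n)$.

\medskip\noindent\textbf{Depth 3.} Let $D=\lceil\log\log n\rceil$ and $R=D^8$, and use $1/16$ in place of $\epsilon$. Put $\theta_0=(640D)^2$ and $\theta_{j+1}=\theta_j^D$. By Lemma~\ref{lem:detect}, one circuit with $O(m)$ outputs and $O(m\theta_0^4)=O(mD^8)$ wires detects all vectors of weight at least $m/\theta_0^4$.

For each $\theta=\theta_j$ with $\theta^4\le m$, we build one depth-$2$ circuit for the weights in $[m/\theta^{4D},m/\theta^4]$. Cover these weights by at most $4D$ intervals $[w,w\theta]$, where $w\ge m/\theta^{4D}$ is an integer. For each interval, create a block of $w\theta^2$ XOR gates, and wire each input to $40D$ random gates of the block. The probability that some set of $i\le w\theta$ inputs has fewer than $30Di$ neighbors is at most
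\[
\sum_{i=1}^{w\theta}\Bigl[\frac{em}{i}\,2^{40D}\Bigl(\frac{40Di}{w\theta^2}\Bigr)^{10D}\Bigr]^i
\le\sum_{i\ge1}\Bigl[e\,\theta^{4D}\Bigl(\frac{640D}{\theta}\Bigr)^{10D}\Bigr]^i
\le\sum_{i\ge1}(e\theta^{-D})^i<1.
\]
Fix a wiring for which this does not happen. If a vector has weight $i\in[w,w\theta]$, then at least $20Di\ge w$ gates of the block receive exactly one wire from its support, and these gates output $1$.

There are $2^{O(m/\theta^2)}$ vectors of weight at most $m/\theta^4$. So Lemma~\ref{lem:detect} supplies a second layer with $O(m/\theta^2)$ outputs and $O((m/\theta^2)\cdot D\theta^2)=O(mD)$ wires. The first layer has $O(mD^2)$ wires.

Altogether there are $J=O(\log\log n/\log\log\log n)$ circuits, with $O(mD^8)=O(n)$ wires in total. Also $R^{1/16}=O(\log\log n/\log\log\log n)$.

\medskip\noindent\textbf{Higher depth.} Let $d\ge4$, $R=\lambda_{d-1}(n)$ and $J=1$. There is an XOR circuit of depth $d-1$ with $O(m\lambda_{d-1}(m))=O(n)$ wires that encodes a code $\F_2^m\to\F_2^{32m}$ of distance $4m$ \cite{GHK13,DL24}. It detects every nonzero vector.
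\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
For even $d\ge4$, the lower bound is Theorem~\ref{thm:lower}, since $\lambda_d(\lceil n/t\rceil)=O_c(1)$. The upper bound is Li's construction \cite{Li23}, applied to the depth-$d$ superconcentrators with $O(n\lambda_d(n))$ edges of \cite{DDPW83}. For the other depths, apply Theorem~\ref{thm:upper} with $\epsilon=1/2$, and recall that $\lambda_{d-1}(n)=\Theta(\lambda_d(n))$ for odd $d\ge5$.
\end{proof}

\section{Conclusion}

For thresholds bounded away from $0$ and $n$ by a linear amount, the bound $\Omega(n\lambda_d(n))$ holds for all perfect threshold schemes at even depths $d\ge4$, and fails at every other fixed depth $d\ge2$. Two questions remain. The first is the exact order of $\SSS_d(t,n)$ for $d=2$ and for odd $d$; in particular, we do not know whether $O(n\lambda_{d+1}(n))$ wires suffice. The second is whether the savings of Theorem~\ref{thm:upper} are possible over fields of polynomial size.

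\appendix

\section{Properties of the Ackermann-type functions}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:ack}]
If $j=0$, then $b_{i+1}\le b_i^{9a}$. For $a\ge10$,
\[
\log\log b_{8a}\le8a\log(9a)+\log\log(8a)\le2^a,
\]
so $b_{8a}\le\Ack_1^{(3)}(a)=F_1(a)$.

If $j\ge1$, put $y=F_j(b_i^2)$. Since $b_i^2\le2^{b_i}$, we have $y\le\Ack_j^{(4)}(b_i)$. Since $y\ge3a$, we have $y^{3a}\le y^y\le2^{2^y}$. Hence $b_{i+1}\le\Ack_j^{(6)}(b_i)$. Also $b_0\le\Ack_j^{(8a)}(1)$, and $56a\le2^a$ for $a\ge10$. Therefore
\[
b_{8a}\le\Ack_j^{(56a)}(1)=\Ack_{j+1}(56a)\le\Ack_{j+1}^{(2)}(a)\le F_{j+1}(a).\qedhere
\]
\end{proof}

\end{document}
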